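# How Well Does Spectral Clustering Work on Scale-Free Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse block models with light-tailed degrees, spectral methods detect communities down to the Kesten–Stigum threshold. Much less is known for scale-free networks, whose degrees have bounded mean and infinite variance, although such networks are a main reason for degree correction and regularization. We determine the leading eigenvalues and the eigenvector overlaps of regularized spectral clustering in the sparse degree-corrected block model, assuming only a moment of some order above one. When the variance is infinite, the threshold does not depend on the degree law: a signal of strength $\lambda>0$ gives an informative eigenvector if the regularization exceeds $\lambda^{-2}-1$, and does not if it is smaller. For two communities, the tuned method attains at least half of the best squared correlation available to any estimator. For a power law with exponent $2<\gamma<3$, this optimum is of order $\lambda^{2/(3-\gamma)}$. On the same graphs, the eigenvectors used by the standard non-backtracking and Bethe–Hessian methods are asymptotically orthogonal to the labels.

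## I. Introduction

Spectral clustering is a basic tool for finding communities in a graph. On sparse graphs it needs regularization, since otherwise its leading eigenvectors concentrate on small dangling pieces. The sharp theory of sparse community detection, however, assumes light-tailed degrees. Real networks are often modelled by a power law with exponent between two and three. In this range the hubs have polynomial degree, short cycles are numerous, and the constant in the Kesten–Stigum bound is infinite.

In this paper we ask how much regularization such networks need, and how close the resulting method comes to the best possible estimator.

We work with the degree-corrected block model [1], in the form of [2]. Vertices $i=1,\dots,n$ carry i.i.d. pairs $(w_i,\sigma_i)$. The label $\sigma\in\{1,\dots,q\}$ has law $\pi>0$. The weight $w>0$ is independent of the label and satisfies
$$
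\mathbb Ew=d,\qquad \mathbb Ew^{1+\alpha}<\infty\quad\text{for some }\alpha\in(0,1].
$$
Let $P$ be a symmetric nonnegative matrix such that $Q=P\,\mathrm{diag}(\pi)$ is stochastic. Given the weights and labels, the graph $\mathcal G$ contains each edge $\{i,j\}$ independently with probability
$$
1-e^{-p_{ij}},\qquad p_{ij}=\frac{w_iw_jP_{\sigma_i\sigma_j}}{dn}. \tag{1}
$$
The signal strengths are the eigenvalues $1=\lambda_1\ge\dots\ge\lambda_q$ of $Q$, with eigenfunctions $\psi_k$ orthonormal in $L^2(\pi)$. The branching number is
$$
b=\mathbb Ew^2/d\in(0,\infty].
$$
The Kesten–Stigum condition is $b\lambda_k^2>1$. Our results allow any $b$, but our main interest is $b=\infty$.

Let $A$ and $D$ be the adjacency and degree matrices. For $\tau>0$ put $D_\tau=D+\tau I$. Regularized spectral clustering [3, 4] uses the leading solutions of
$$
Af_j=s_jD_\tau f_j,\qquad f_i^\top D_\tau f_j=\delta_{ij},\qquad s_1\ge s_2\ge\cdots.
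$$
The $s_j$ are the eigenvalues of $X=D_\tau^{-1/2}AD_\tau^{-1/2}$. Throughout we write
$$
t=\sqrt{1+\tau},\qquad \theta=1/t,\qquad\text{so that }t-\theta=\theta\tau .
$$

The customary choice is $\tau=d$ [4]. Dall'Amico, Couillet and Tremblay [5] argued instead for $\tau^\star=\lambda_2^{-2}-1$, and predicted that this choice is insensitive to degree heterogeneity. Their argument is heuristic and assumes bounded weights. We show that $\tau^\star$ is the exact point at which the method starts to work, however heavy the tail within our assumption. Just above this point the method is optimal within a factor of two.

Section II reviews earlier work, and Section III reduces the problem to a recursion on a tree. Our contributions follow. (i) Section IV gives the limiting eigenvalues and overlaps. (ii) Section V compares the method with the best estimator and finds the optimal accuracy exponent for power laws. (iii) The same section shows that the usual non-backtracking and Bethe–Hessian eigenvectors localize. All proofs are in the Appendix.

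## II. Related Work

Regularization was introduced in [3, 6] and studied further in [4, 7], with guarantees for growing degrees. Le, Levina and Vershynin [8] reach bounded average degree. Their bounds have unspecified constants and involve $\max np_{ij}$, which diverges polynomially for a power law.

The non-backtracking method [9] reaches the Kesten–Stigum threshold in the block model [10]. Gulikers, Lelarge and Massoulié extended this to bounded weights [11], and proved impossibility below the threshold under a much stronger tail condition than ours [12]. The Bethe–Hessian $H(t)=D_\tau-tA$ was proposed in [13] and analysed by Stephan and Zhu [14]. The closest rigorous work is by Dong and McKenzie [15, 16]. They count its negative outliers and prove weak recovery down to the threshold, using approximate eigenvectors built from the Green function of the Poisson tree. These papers treat constant weights and $|t|\approx\sqrt b$, a choice with no finite analogue when $b=\infty$. The role of $t=1/\lambda_2$ was confirmed by Coste and Zhu [17] for nearly regular graphs of degree $\omega(\log n)$. For scale-free graphs, Radicchi [18] argued heuristically that heavy tails can remove the detection threshold. We know of no earlier sharp spectral result for block models with infinite variance.

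We use several existing ideas. Traces are expanded by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [19]; see [20] for non-rational expansions and [21] for regular block models. The links between conductance, percolation and linear estimation on trees are due to Lyons [22, 23] and to Evans, Kenyon, Peres and Schulman [24]. Our bound for arbitrary estimators combines the reduction to trees of Mossel, Neeman and Sly [25] with the information–percolation inequality [26, 27]. The percolation exponent of scale-free networks appears in [28].

## III. Spectral Clustering as a Recursion on a Tree

The graph $\mathcal G$ converges locally in probability to a tree $\mathcal T$ [29, Ch. 3]. That is, vertex averages of bounded functions of a marked neighbourhood of fixed radius converge to their expectations at the root $o$. The root has $\mathrm{Poi}(w)$ children. Every other vertex has $N\sim\mathrm{Poi}(w^*)$ children, where $w^*$ is the size-biased weight, so $\mathbb EN=b$. The labels form a stationary Markov chain with kernel $Q$ along the tree. The tree obeys the mass transport principle: $\mathbb E\sum_vF(o,v)=\mathbb E\sum_vF(v,o)$ for isomorphism-invariant $F\ge0$ [30].

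The number $\theta$ is the noise level, for the following deterministic reason.

**Lemma 1.** *Suppose that every finite subset $U'$ of a vertex set $U$ spans at most $(1+\eta)|U'|$ edges. Then $|f^\top Af|\le(1+\eta)\theta f^\top D_\tau f$ for every finitely supported $f$ that vanishes outside $U$. In particular, $\|X\|\le\theta$ on every tree.*

On a tree, the entries of $G=(zD_\tau-A)^{-1}$ are sums over walks, in which each visit to $v$ contributes a factor $1/(z(\tau+\deg v))$. For $v\ne o$, let $G^v$ be the same sum restricted to walks inside the subtree of $v$. The degree of $v$ still counts its parent edge. Then $x_v=G^v_{vv}$ satisfies
$$
x_v=\Big(z(\tau+\deg v)-\sum_{c\text{ child of }v}x_c\Big)^{-1}. \tag{2}
$$
For real $z\ge\theta$, it is the increasing limit of this recursion started from zero, and induction gives $x_v(\theta)\le\theta$. It is also a power series in $1/z$ with nonnegative coefficients and no constant term. Hence
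$$
|x_v(z)|\le(\theta/|z|)\,x_v(\theta)\qquad(|z|\ge\theta). \tag{3}
$$
At $z=\theta$, put $y_v=\theta-x_v$ and $S_v=\sum_cy_c$. The recursion becomes
$$
x_v=\frac1{t+S_v},\qquad S_vx_v=ty_v,\qquad G_{oo}=\frac1{\theta\tau+S_o}. \tag{4}
$$

We next make the recursion linear along a path. On $\ell^2(\{0,1,\dots\})$, define
$$
\mathbf v(x)=(x^j)_{j\ge0},\qquad (T_a)_{jk}=\binom{j+k}{j}a^{-j-k-1}.
$$
For $a>2$, the entries of $T_a$ sum to $1/(a-2)$. The binomial series gives
$$
T_a\mathbf v(x)=\frac1{a-x}\,\mathbf v\Big(\frac1{a-x}\Big),\qquad
\langle\mathbf v(x'),T_a\mathbf v(x)\rangle=\frac1{a-x-x'}. \tag{5}
$$
Let $x,x_1,x_2,\dots$ be independent copies of $x_v$, independent of $N$, and set
$$
a_N=z(\tau+2)+\sum_{c=1}^{N-1}(z-x_c),\qquad
\mathbf T(z)=\mathbb E[N\,T_{a_N}],\qquad \xi(z)=\mathbb E[x\,\mathbf v(x)]. \tag{6}
$$
For $z>\theta$ we have $a_N\ge t+\theta+(N-1)(z-\theta)$. Thus $N/(a_N-2)$ is bounded, and normalization exactly offsets the branching at a hub. In particular, $\mathbf T$ is an analytic trace-class function on $|z|>\theta$, even if $b=\infty$.

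**Lemma 2.** *For real $z\ge\theta$, the operator $\mathbf T(z)$ is bounded and positive semidefinite. Its norm $\Lambda(z)$ is a simple eigenvalue with a positive unit eigenvector $\varphi(z)$, and the rest of its spectrum lies in $[0,\theta]$. The function $\Lambda$ is continuous on $[\theta,\infty)$, satisfies $\Lambda'<0$ on $(\theta,\infty)$, and tends to zero at infinity. Moreover,*
$$
\Lambda(\theta)=\min\{t,\ b/t\}.
$$

## IV. Computing the Spectrum of the Regularized Graph

Define
$$
\lambda_c=\max\{1/t,\ t/b\},\qquad r=\#\{k:\lambda_k>\lambda_c\}.
$$
For $k\le r$, Lemma 2 gives a unique $z_k>\theta$ with $\lambda_k\Lambda(z_k)=1$. For $k>r$, put $z_k=\theta$. Write $\psi_k(\sigma)$ for the vector $(\psi_k(\sigma_i))_{i\le n}$.

**Theorem 3 (Eigenvalues and overlaps).** *Fix $\tau>0$. The following limits hold in probability.*

1. *For every fixed $k$, $s_k\to z_k$.*
2. *If $k\le r$, then*
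$$
\frac1n\sum_{j\le r}\langle f_j,\psi_k(\sigma)\rangle^2\to\frac{d\,\langle\xi(z_k),\varphi(z_k)\rangle^2}{|\Lambda'(z_k)|}>0 .
$$
3. *If $\lambda_k<\lambda_c$, then $\frac1n\langle f_j,\psi_k(\sigma)\rangle^2\to0$ for every fixed $j$.*

The proof is in Appendix B. Local convergence shows that the outliers $z_k$ are present. The difficulty is to exclude others, since cycle counts in $\mathcal G$ diverge. We therefore cut each hub into pieces of polylogarithmic weight. Gluing the pieces back restricts the quadratic form to a subspace, and changes the normalization only by a factor $1+o(1)$. It therefore creates no outliers. On the cut graph, the polynomial method applies with a polylogarithmic loss.

### A. Graphs with infinite variance

When $b=\infty$, the condition $\lambda_k>\lambda_c$ for a positive signal becomes
$$
\tau>\lambda_k^{-2}-1 .
$$
Neither the mean degree nor the shape of the tail appears. Every positive signal is found with a constant amount of regularization, and no vertex has to be removed.

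The signal strength need not be known in advance. On a fixed finite grid of values of $\tau$, and for small enough $\eta>0$, the test $s_k>\theta+\eta$ selects with high probability exactly the values that work.

### B. An example

Let $\mathbb P(w>u)=u^{-3/2}$ for $u\ge1$, so that $d=3$ and $b=\infty$. The customary choice $\tau=d$ succeeds for $\lambda_2>1/2$ and fails for $\lambda_2<1/2$. A signal $\lambda_2=1/4$ is missed by every $\tau<15$ and found by every fixed $\tau>15$.

## V. Comparison with Other Estimators

Now take two communities, with $\sigma$ uniform on $\{\pm1\}$ and $P_{\sigma\sigma'}=1+\lambda\sigma\sigma'$, where $0<\lambda<1$. We measure an estimate $g\ne0$ by its squared correlation
$$
R(g)=\frac{|\langle g,\sigma\rangle|^2}{n\|g\|^2}.
$$
Let $\kappa(p)$ be the probability that the root of $\mathcal T$ lies in an infinite cluster when each edge is kept with probability $p$. Explicitly,
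$$
\kappa(p)=\mathbb E[1-e^{-p\varrho w}],\qquad\text{where $\varrho$ is the largest root of }\ \varrho=\mathbb E[1-e^{-p\varrho w^*}]. \tag{7}
$$
It is positive exactly when $pb>1$, and it is continuous there by strict concavity.

**Theorem 4 (Optimality within a factor of two).**

1. *Every estimator $g=g(\mathcal G)$ satisfies $\limsup_n\mathbb ER(g)\le\kappa(\lambda^2)$.*
2. *Suppose that $b\lambda^2>1$. Whenever $1/\lambda<t<b\lambda$, $R(f_2)$ converges in probability to a constant $R_\tau>0$. With $\tau^\star=\lambda^{-2}-1$,*
$$
\liminf_{\tau\downarrow\tau^\star}R_\tau\ \ge\ \tfrac12\,\kappa(\lambda^2).
$$

The accuracy thus stays bounded away from zero as $\tau\downarrow\tau^\star$, although the eigenvalue merges with the noise. For power laws, an exponent takes the place of the detection threshold.

**Corollary 5.** *Let $\mathbb P(w>u)\asymp u^{1-\gamma}$ for $u\ge1$, with $2<\gamma<3$. As $\lambda\downarrow0$, the best limiting squared correlation of any estimator is of order $\lambda^{2/(3-\gamma)}$. Regularized spectral clustering attains this order.*

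We finally consider the methods that reach the threshold for light tails. Let $\hat b=\sum_i\deg(i)^2/\sum_i\deg(i)-1$. The Bethe–Hessian method uses eigenvectors of $H(\sqrt{\hat b})$ with negative eigenvalues. The non-backtracking method uses eigenvalues $\mu$ with $|\mu|>\sqrt{\hat b}$, whose eigenvectors, summed at each vertex, solve $((\mu^2-1)I+D-\mu A)g=0$ [9].

**Theorem 6 (Localization).** *If $b=\infty$, then $\|g\|_1/(\sqrt n\|g\|)\to0$ in probability, uniformly over all nonzero vectors $g$ of these two kinds. In particular, $R(g)\to0$.*

## VI. Final Remarks

Infinite degree variance separates spectral methods that share a threshold on light-tailed graphs. Eigenvectors tuned to the branching number localize. Regularized spectral clustering, tuned to the signal, works at every positive signal strength and is within a factor of two of optimal for two communities.

We do not claim that this factor is sharp. Theorem 6 concerns correlation, and leaves open whether the signs of the very small entries carry information. Communities with different degree laws would also be interesting to treat.

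## Appendix A: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* We may assume that $U$ is finite. By max-flow min-cut, as in Hakimi's orientation theorem [31], the edges inside $U$ can be shared between their endpoints so that each vertex receives at most $1+\eta$. If $u$ receives a share $\beta$ of $\{u,v\}$, use
$$
2|f_uf_v|\le\beta(tf_u^2+\theta f_v^2)+(1-\beta)(\theta f_u^2+tf_v^2).
$$
After summing over edges, the coefficient of $f_u^2$ is at most $\theta\deg u+(1+\eta)\theta\tau$. ∎

The next identity is a case of the trace formula for transfer operators [32].

**Lemma 7.** *Let $|a_1|,\dots,|a_\ell|>2$. Let $(\zeta_j)$ be the $\ell$-periodic solution of $\zeta_j=1/(a_j-\zeta_{j-1})$ in the unit disc, and put $\Pi=\zeta_1\cdots\zeta_\ell$. Then $\operatorname{tr}(T_{a_\ell}\cdots T_{a_1})=\Pi/(1-\Pi^2)$.*

*Proof.* Run the recursion from $x$. Let $m(x)$ be its last value and $\omega(x)$ the product of its $\ell$ values. Then $m'=\omega^2$, and $m$ maps the closed unit disc into its interior, with unique fixed point $\zeta_\ell$. By (5), the matrix product sends $\mathbf v(x)$ to $\omega(x)\mathbf v(m(x))$. Its trace is therefore
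$$
\sum_j[x^j]\,\omega(x)m(x)^j=\frac1{2\pi i}\oint_{|x|=1}\frac{\omega(x)\,dx}{x-m(x)}=\frac{\Pi}{1-\Pi^2}.\qquad∎
$$

*Proof of Lemma 2.* Put $\Phi_z(u)=\mathbb E[Ne^{-ua_N}]$. Then
$$
\mathbf T(z)_{jk}=\int_0^\infty\frac{u^j}{j!}\frac{u^k}{k!}\,\Phi_z(u)\,du. \tag{8}
$$
Hence $0\preceq\mathbf T(z)\preceq\mathbf T(\theta)$. For $z>\theta$, the operator is compact, with positive entries whose derivatives are negative. Perron–Frobenius gives simplicity and $\Lambda'<0$. The bound $\Lambda\le\mathbb E[N/(a_N-2)]$ gives the limit at infinity, and monotone convergence gives continuity at $\theta$. By the min–max principle, it remains to treat $z=\theta$.

*The case $b\le t^2$.* By (4), $y\le\theta^2S$, strictly when $S>0$. Taking expectations forces $y=0$ almost surely. Thus $\mathbf T(\theta)=bT_{t+\theta}$. Lemma 7, applied to all powers, shows that its nonzero eigenvalues are $b\theta^{2j+1}$ for $j\ge0$. The first has eigenvector $\mathbf v(\theta)$, and the second is at most $\theta$.

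*The case $b>t^2$.* The number $\tilde y_v=ty_v$ is the limit of the recursion $\tilde y_v=\sum_c\tilde y_c/(t^2+\sum_c\tilde y_c)$ started from one. It is the escape probability of the walk that gives weight $t^2$ to the parent and weight one to each child. On a Galton–Watson tree of mean greater than $t^2$, this walk is transient with positive probability [22]. If $b=\infty$, apply this to a truncated offspring law. Hence $\mathbb Ey>0$.

Put $\varphi_0=\mathbb E[y\,\mathbf v(x)]$. By (5), (4) and the symmetry between children,
$$
\mathbf T(\theta)\varphi_0=\mathbb E[Sx\,\mathbf v(x)]=t\varphi_0 .
$$
Since $\varphi_0$ is positive and lies in $\ell^2$, the Schur test gives $\Lambda(\theta)=t$.

For the remaining spectrum, let $g$ be the generating function of $N$, and put
$$
F(u)=\mathbb Ee^{-uy},\qquad Y=-F',\qquad \Psi(u)=e^{\theta u}Y(u).
$$
Then $\mathbb Ee^{-uS}=g(F)$ and $\Phi:=\Phi_\theta=e^{-(t+\theta)u}g'(F)$. By (8), $\mathbf T(\theta)$ has the same nonzero spectrum, with multiplicities, as the operator $\mathcal I$ on $L^2(\Phi\,du)$ with kernel $I(u,u')=\sum_j(uu')^j/j!^2$. This kernel satisfies
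$$
\int_0^\infty I(u,u')e^{-\beta u'}du'=\beta^{-1}e^{u/\beta}. \tag{9}
$$
Since $\Psi\Phi=\mathbb E[Se^{-(t+S)u}]$, we get $\mathcal I\Psi=t\Psi$. Thus $\mathcal Kh=\mathcal I(\Psi h)/(t\Psi)$ is a Markov kernel, reversible for the finite measure $\Psi^2\Phi\,du$.

This kernel preserves nondecreasing functions. Indeed, it first chooses $j$ with probability proportional to $c_ju^j$, for constants $c_j>0$. It then chooses $u'$ with density proportional to $u'^j\Psi\Phi$. Both steps have monotone likelihood ratios.

Define
$$
h_0=\frac{1-F}{Y},\qquad h_1=\frac{1-g(F)-g'(F)(1-F)}{g'(F)\,Y}.
$$
We have $h_0'\ge1$. By convexity of $g$, the numerator of $h_1$ is nonnegative and nondecreasing. Its denominator is nonincreasing, so $h_1$ is nondecreasing. Now $\Psi\Phi\,(h_0+h_1)=e^{-tu}(1-g(F))$, and (9) gives
$$
t\Psi\,\mathcal K(h_0+h_1)=\theta e^{\theta u}-\mathbb E[xe^{ux}]=\theta\Psi h_0+\Psi .
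$$
Therefore $\theta^2h_0-\mathcal Kh_0=\mathcal Kh_1-\theta$ is nondecreasing.

We finish with a standard contraction argument [33]. If $h$ is smooth with compact support, then $Ch_0\pm h$ are nondecreasing for some $C$. By induction, so are $C\theta^{2m}h_0\pm\mathcal K^mh$. Hence
$$
\operatorname{Var}(\mathcal K^mh)\le C^2\theta^{4m}\operatorname{Var}(h_0).
$$
The last variance is finite, because $\Psi^2h_0^2\Phi\le e^{-(t-\theta)u}$. Such $h$ are dense, so $\mathcal K$ has norm at most $\theta^2$ on functions of mean zero. The rest of the spectrum of $\mathbf T(\theta)$ is thus at most $t\theta^2=\theta$. ∎

## Appendix B: Proof of Theorem 3

We need four lemmas. The first finds the outliers, and the others show that there are no more.

**Lemma 8.** *Let $u_k=n^{-1/2}D_\tau^{-1/2}\psi_k(\sigma)$. There are measures $\mu_k$ such that $u_k^\top h(X)u_l\to\delta_{kl}\mu_k(h)$ in probability for every continuous $h$. If $k\le r$, the restriction of $\mu_k$ to $(\theta,\infty)$ is a single atom at $z_k$, with the mass given in Theorem 3(2). If $\lambda_k<\lambda_c$, then $\mu_k([\theta,\infty))=0$.*

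*Proof.* Since $D_\tau^{-1}A$ is substochastic, $u_k^\top X^mu_l$ is the average of a bounded local function, and so it converges. On the tree,
$$
\mathbb E[\psi_k(\sigma_o)\psi_l(\sigma_v)\mid\mathcal T]=\delta_{kl}\lambda_k^{|v|},
$$
where we condition on the unlabelled tree. As $\|X\|\le1$, this proves the first claim.

Consider a path $o=v_0,\dots,v_\ell=v$. Let $x_j$ be the value of (2) at $v_j$ when $v_{j+1}$ is regarded as its parent, and let $x'=x_v$. Then
$$
G_{ov}=\frac{x_0\cdots x_{\ell-1}\,x'}{1-x_{\ell-1}x'}=\big\langle x'\mathbf v(x'),\,T_{a^{(\ell-1)}}\cdots T_{a^{(1)}}\,x_0\mathbf v(x_0)\big\rangle,
$$
where $a^{(j)}$ is formed as in (6) from the subtrees hanging off $v_j$. Summing over paths gives a factor $N$ at each interior vertex. At the root it gives a factor $d$ and leaves $\mathrm{Poi}(w^*)$ other children. For large $z$, therefore,
$$
\int\frac{\mu_k(ds)}{z-s}=\mathbb EG_{oo}+d\lambda_k\big\langle\xi,(I-\lambda_k\mathbf T)^{-1}\xi\big\rangle .
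$$
The right side is meromorphic on $|z|>\theta$. For $k\le r$, Lemma 2 shows that its only pole on $(\theta,\infty)$ is $z_k$, with the stated residue. If $\lambda_k<\lambda_c$, it has no pole there and stays bounded as $z\downarrow\theta$, which also excludes an atom at $\theta$. ∎

We now cut the hubs. Set $L=\log^2n$ and $K=\max\{1,L^2\max P/d\}$, and define
$$
m_L=\operatorname{law}(w\bmod L)+\mathbb E\lfloor w/L\rfloor\,\delta_L .
$$
For large $n$ this measure has mass at most two, and $\int w\,dm_L=d$. For $0<\varepsilon\le1/K$, let $\mathcal G_L(\varepsilon)$ have as vertices a Poisson process of intensity $\varepsilon^{-1}m_L\otimes\pi$. Each pair is joined independently with probability $\varepsilon ww'P_{\sigma\sigma'}/d$.

**Lemma 9.** *There is a coupling in which, for each fixed $k$,*
$$
s_k(\mathcal G)\le\max\{\theta,\ s_k(\mathcal G_L(1/n))\}+o_{\mathbb P}(1).
$$

*Proof. Coupling.* Cut vertex $i$ into $\lfloor w_i/L\rfloor$ pieces of weight $L$ and one piece of weight $w_i\bmod L$, all with label $\sigma_i$. The last pieces form $n$ i.i.d. points. By the von Bahr–Esseen inequality, the number of the other pieces with a given label is within $O_{\mathbb P}(n^{1/(1+\alpha)})$ of its mean. We can thus couple the pieces with the vertices of $\mathcal G''=\mathcal G_L(1/n)$ so that the two sets differ in $O_{\mathbb P}(n^{1/(1+\alpha)})$ points.

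To each pair $u,v$ in the union, attach a unit-rate Poisson process on $[0,2p_{uv}]$, with $p_{uv}$ as in (1). Let $\hat{\mathcal G}$ have one edge for each point. We obtain $\mathcal G''$ by joining two of its vertices when there is a point below $-\log(1-p_{uv})$.

Call an edge between pieces *active* if its point is below $p_{uv}$. Joining $i\ne j$ whenever an active edge connects their pieces produces $\mathcal G$, because (1) is bilinear in the weights. Keep one such active edge for each edge of $\mathcal G$. This defines a graph $\mathcal G'$ on the pieces.

With high probability $\hat{\mathcal G}$ has at most $5n$ vertices and maximum degree $O(K)$. Its subgraphs $\mathcal G'$ and $\mathcal G''$ differ only in the following edges:

- those at unshared vertices;
- surplus active edges between distinct original vertices, whose mean number is at most $\sum\mathbb E\min(p_{ij},p_{ij}^2)\le\sum\mathbb Ep_{ij}^{1+\alpha}=O(n^{1-\alpha})$;
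- active edges within one original vertex, which number $O_{\mathbb P}(\sum w_i^2/n)=O_{\mathbb P}(n^{1/(1+\alpha)})$;
- inactive edges of $\mathcal G''$ between shared vertices, which number $O_{\mathbb P}(K^2)$.

Let $Z$ be the set of their endpoints. For fixed $M$, the set of vertices within distance $M$ of $Z$ has size at most $n^{1-\alpha/3}$ with high probability.

*Gluing.* Given $w_i\le n$ and $\sigma_i$, the degree of $i$ is binomial. By concavity of $1-e^{-u}$, its mean is at least $2c_0w_i$ for a constant $c_0>0$. Also $\max w_i\le n$ with high probability. Chernoff's bound then gives, with high probability, $\deg i\ge c_0w_i$ for all $i$ with $w_i\ge L$.

Extend a vector $f$ on $\mathcal G$ to $\mathcal G'$ by making it constant on the pieces of each vertex. This preserves $f^\top Af$. It increases $f^\top D_\tau f$ by $\tau\sum_i\lfloor w_i/L\rfloor f_i^2$, which is a relative change of $O(1/L)$. By the min–max principle,
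$$
s_k(\mathcal G)\le\max\{0,s_k(\mathcal G')\}+O(1/L).
$$

*Removing the discrepancy.* Fix $\eta>0$. The probability that some $m\le n^{1-\alpha/3}$ vertices of $\hat{\mathcal G}$ span more than $(1+\eta)m$ edges is at most
$$
o(1)+\sum_m\Big(\frac{5en}m\Big)^m\Big(\frac{emK}n\Big)^{(1+\eta)m}=o(1).
$$
We now use the IMS localization formula [34]. Pad both graphs with isolated vertices so that they have the same vertex set. Let $\chi_1(v)$ and $\chi_2(v)$ be the cosine and sine of $\frac\pi{2M}\min\{\operatorname{dist}(v,Z),M\}$. This angle changes by at most $\pi/(2M)$ along an edge. On $\mathcal G'$ we therefore have
$$
f^\top Af\le(\chi_1f)^\top A(\chi_1f)+(\chi_2f)^\top A(\chi_2f)+2M^{-2}f^\top D_\tau f .
$$
Lemma 1 applies to $\chi_1f$. On the support of $\chi_2$, the graphs $\mathcal G'$ and $\mathcal G''$ have the same edges and degrees. Require $\chi_2f$ to be $D_\tau$-orthogonal to the first $k-1$ eigenvectors of $\mathcal G''$. This imposes at most $k-1$ linear conditions on $f$, so
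$$
s_k(\mathcal G')\le\max\{(1+\eta)\theta,\ s_k(\mathcal G'')\}+2M^{-2}.
$$
Finally let $\eta\to0$ and $M\to\infty$. ∎

**Lemma 10.** *There are distributions $\nu_0,\nu_1$ supported in $[-1,1]$, depending on $L$, such that on $\mathcal G_L(\varepsilon)$*
$$
\big|\mathbb E\operatorname{tr}h(X)-\varepsilon^{-1}\nu_0(h)-\nu_1(h)\big|\le C_hK^6\varepsilon
$$
*for every smooth $h$. The constant $C_h$ depends only on $h$.*

*Proof.* For a polynomial $p$ of degree $k\ge1$, put $E_p(\varepsilon)=\varepsilon\,\mathbb E\operatorname{tr}p(X)$, and let $\|p\|$ be its supremum norm on $[-1,1]$. Then $|E_p|\le2\|p\|$ on $(0,1/K]$. We first extend $E_p$ analytically to the disc $|\varepsilon|\le\rho=1/(Kk^2)$.

There are at most $k^k$ shapes of closed walks of any given length up to $k$. Consider one with $v$ vertices and $m\ge v-1$ distinct edges. By the Mecke formula, placing its vertices and edges contributes at most $2^v|\varepsilon|^{1-v+m}K^m\le(2K)^k$ in modulus.

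The weight of the walk is a function of the degrees that is bounded by one. The degrees are determined by two independent families:

- the Bernoulli variables of the other pairs among the $v$ vertices;
- for each nonempty subset $B$ of these vertices, the Poisson number of outside vertices adjacent to exactly $B$.

The parameters of both families are polynomials in $\varepsilon$. For complex $|\varepsilon|\le\rho$, the Bernoulli weights have total variation at most $(1+2K\rho)^{k^2/2}\le e$. The moduli of the Poisson means sum to at most $2kK(1+2K\rho)^k\le15kK$, so the Poisson weights have total variation at most $e^{30kK}$.

The moduli of the coefficients of $p$ sum to at most $C^k\|p\|$. Hence $E_p$ is analytic on the disc and bounded there by $e^{Ck^2K}\|p\|$.

Its Taylor polynomial of degree $J=O(k^2K)$ approximates it within $\|p\|$ on $|\varepsilon|\le\rho/2$. That polynomial is therefore bounded by $3\|p\|$ on $[0,\rho/4]$. Apply Markov's polynomial inequality to it, and Cauchy's estimate to the remainder. On $[0,\rho/4]$ this gives
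$$
|E_p^{(j)}|\le C(J^2/\rho)^j\|p\|\le C(k^6K^3)^j\|p\|,\qquad j=1,2.
$$
With $\nu_0(p)=E_p(0)$ and $\nu_1(p)=E_p'(0)$, we obtain
$$
|E_p(\varepsilon)-\nu_0(p)-\varepsilon\nu_1(p)|\le Ck^{12}K^6\varepsilon^2\|p\| .
$$
For $\rho/4<\varepsilon\le1/K$, the same bound follows by estimating the three terms separately. The lemma follows on expanding $h$ in Chebyshev polynomials, since the coefficients decay faster than any power. ∎

Section III applies to the limiting tree of $\mathcal G_L$, in which $w^*$ has law $w\,m_L(dw)/d$. Denote the corresponding quantities by $b_L<\infty$, $\mathbf T_L$ and $\Lambda_L$.

**Lemma 11.** *On $(\theta,\infty)$ the distribution $\nu_0$ vanishes, and $\nu_1$ is the sum over $k$ of unit atoms at the solutions of $\lambda_k\Lambda_L(z)=1$.*

*Proof. Reduction to cycles.* For $k\ge1$, Möbius inversion over edge sets gives $\operatorname{tr}X^k=\sum_Fc(F)$, where $F$ ranges over the subgraphs. The trace is additive over components, so $c(F)=0$ unless $F$ is connected. A closed walk contributes to $c(F)$ only if it lies in $F$ and touches every edge of $F$, and it then contributes at most $2^{|F|}$. Thus $\sum|c(F)|$ is at most the sum, over closed walks, of $3^{\#\{\text{edges touching the walk}\}}$. This has finite mean.

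Hence $\varepsilon\,\mathbb E\operatorname{tr}X^k$ is an absolutely convergent power series, in which $F$ carries the power $\varepsilon^{\#\text{edges}-\#\text{vertices}+1}$. Trees give $\nu_0$. It is a multiple of the mean spectral measure of the limiting tree, and is supported in $[-\theta,\theta]$ by Lemma 1. Connected graphs with one cycle give $\nu_1$.

Group the latter by their cycle $\mathcal C$, of length $\ell\ge3$. Integrating its labels gives $\operatorname{tr}Q^\ell$, and each of its vertices carries the measure $w^2m_L(dw)/d$, of mass $b_L$. Write $\hat{\mathbb E}$ for expectation when these measures are normalized and each cycle vertex receives $\mathrm{Poi}(w)$ independent subtrees. Call the resulting graph $U$.

The expected number of copies of a pendant forest in $U$ is exactly its factor in the power series. The sum of $c(F)$ over $\mathcal C\subseteq F\subseteq U$ is the alternating sum of the traces over all deletions of cycle edges. Denote this alternating sum by $\Delta$. As series in $1/z$, we thus have
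$$
W(z):=\nu_1\big(\log(1-\cdot/z)\big)=\sum_{\ell\ge3}\frac{b_L^\ell\operatorname{tr}Q^\ell}{2\ell}\,\hat{\mathbb E}\Delta_\ell,\qquad \Delta_\ell=\Delta\log\det(I-X/z). \tag{10}
$$
The coefficient of $z^{-k}$ involves only $\ell\le2k$ and depth at most $k+1$. The determinants can therefore be computed on finite truncations of $U$.

*One cycle.* The factors $\tau+\deg v$ cancel under $\Delta$, since each depends on at most two cycle edges. Eliminating the pendant trees leaves a cyclic tridiagonal matrix with off-diagonal entries $-1$ and i.i.d. diagonal entries $a_1,\dots,a_\ell$. These are formed as in (6), and $b_L\hat{\mathbb E}T_{a_j}=\mathbf T_L$. In the notation of Lemma 7, the transfer matrix around the cycle has eigenvalues $\Pi^{\pm1}$, so the determinant is $\Pi^{-1}+\Pi-2$.

Deleting cycle edges produces paths. Deleted edges no longer count in the degrees, so a path with $m$ vertices has determinant $(1-zx_m)/(x_1\cdots x_m)$, where $x_0=z$ and $x_j=1/(a_j-x_{j-1})$. In the alternating sum, paths with $\ell$ vertices have coefficient $-1$, paths with $\ell-1$ vertices have coefficient $+1$, and shorter paths cancel. Let $u_j$ and $u_j'$ be the values at vertex $j$ after $\ell$ and $\ell-1$ steps of this recursion. Then
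$$
\Delta_\ell=2\log(1-\Pi)+\sum_j\Big[\log\frac{1-\zeta_{j-1}/a_j}{1-u'_{j-1}/a_j}-\log\frac{1-zu_j}{1-zu_j'}\Big].
$$

Each of $\zeta_j,u_j,u'_j$ is a value of (2) on some tree, so (3) applies to it. Thus, for $|z|\ge\theta$, we have $|zu_j|,|zu'_j|\le\theta^2$ and $|a_j|>2$. The logarithms are therefore uniformly Lipschitz in their arguments. Now iterate the identity
$$
\frac1{a-x}-\frac1{a-\zeta}=\frac{x-\zeta}{(a-x)(a-\zeta)}.
$$
It shows that $|u_j-\zeta_j|$, $|u_j'-\zeta_j|$ and $|\Pi|^2$ are each at most
$$
(1+|z|)(\theta/|z|)^{2\ell-2}\prod\bar x_i^2 .
$$
Here the product runs over $\ell-1$ consecutive vertices, and $\bar x_i\le\theta$ is the recursion at $z=\theta$, started from $\theta$. By (5) and Lemma 2,
$$
b_L^{\ell-1}\,\hat{\mathbb E}\prod\bar x_i^2\le\theta^{\ell-1}\big(\mathbf T_L(\theta)^{\ell-1}\mathbf v(\theta)\big)_0\le\|\mathbf v(\theta)\| .
$$
Since $\log(1-\Pi)=-\Pi/(1-\Pi^2)+O(|\Pi|^2)$, Lemma 7 now gives
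$$
\big|b_L^\ell\,\hat{\mathbb E}\Delta_\ell+2\operatorname{tr}\mathbf T_L^\ell\big|\le C\,b_L\,\ell\,(1+|z|)^2(\theta/|z|)^{2\ell-2}.
$$

*Summation.* Inserting this in (10) gives, for large $z$,
$$
W(z)=\sum_k\log\det(I-\lambda_k\mathbf T_L(z))+W_0(z),
$$
where $W_0$ is analytic on all of $|z|>\theta$. Since $\nu_1(1)=0$, the derivative $W'$ is the Stieltjes transform of $\nu_1$. By analytic continuation, $\nu_1$ restricted to $(\theta,\infty)$ counts the zeros of these determinants. By Lemma 2, the zeros of the $k$th determinant there are the solutions of $\lambda_k\Lambda_L(z)=1$, and they are simple. ∎

*Proof of Theorem 3.* For $k\le r$, apply to $u_k$ a bump function of $X$ centred at $z_k$. By Lemma 8, the resulting vectors are asymptotically orthogonal and have norms bounded below. Hence $s_k\ge z_k-o_{\mathbb P}(1)$ for $k\le r$.

For each fixed $m$, the graph has order $n$ components that are stars with $m$ leaves. Each has the eigenvalue $\theta\sqrt{m/(m+\tau)}$. This gives the same lower bound for $k>r$.

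For the upper bound, we first note that $\Lambda_L(z)\to\Lambda(z)$ for every $z>\theta$. Indeed, the offspring laws converge in total variation, and the series for $x(z)$ has a uniformly geometric tail. Since $N\|T_{a_N}\|$ is bounded, $\mathbf T_L(z)\to\mathbf T(z)$ in norm.

Fix $k$, and let $k'=\#\{j:z_j>z_k\}$. Take $\eta>0$ so small that these $z_j$ exceed $z_k+3\eta$. Let $h$ be a smooth nondecreasing function that is zero below $z_k+\eta$ and one above $z_k+2\eta$. On $\mathcal G_L(1/n)$, Lemmas 10 and 11 give
$$
\mathbb E\operatorname{tr}h(X)\le k'+O(K^6/n)=k'+o(1).
$$
The lower bounds and Lemma 9 show that, with high probability, this graph has at least $k'$ eigenvalues above $z_k+2\eta$. The bound on the expectation then shows that, with high probability, it has no more. Applying Lemma 9 again gives $s_k\le z_k+3\eta$ with high probability. This proves (1).

Part (2) follows from (1) and Lemma 8. For (3), $s_j\ge\theta-\eta$ with high probability, so the overlap is at most $\mu_k([\theta-2\eta,\infty))+o_{\mathbb P}(1)$. This mass tends to zero with $\eta$. ∎

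## Appendix C: Proof of Theorem 4 and Corollary 5

For $z\ge\theta$, let $\delta_v=\sum_u(G^v_{vu})^2$, and define
$$
\mathbf M(z)=\mathbb E\Big[N\Big(1+\sum_{c<N}\delta_c\Big)(-\partial_aT_a)\big|_{a=a_N}\Big].
$$
Its entries are nonnegative and nonincreasing in $z$.

**Lemma 12.** *If $1/\lambda<t<b\lambda$, then $R(f_2)$ converges in probability to $R_\tau=d\langle\xi,\varphi\rangle^2/\langle\varphi,\mathbf M\varphi\rangle$, evaluated at $z=z_2$.*

*Proof.* For $z>\theta$ we have $\partial_\tau x_v=-z\delta_v$ and $\delta_v\le((z-\theta)\tau)^{-2}$. Differentiating under the expectation gives $\partial_\tau\Lambda=-z\langle\varphi,\mathbf M\varphi\rangle$.

On the finite graph, $\partial_\tau s_2=-s_2\|f_2\|^2$. The first two $\tau$-derivatives of $X$ are bounded uniformly in $n$. By Theorem 3, $s_2$ is separated from the other eigenvalues by a constant. With high probability, $s_2$ therefore has a bounded second derivative on a fixed interval around $\tau$. Pointwise convergence of $s_2$ to $z_2$ then implies convergence of the derivatives, so
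$$
\|f_2\|^2\to-\frac{\partial_\tau z_2}{z_2}=\frac{\langle\varphi,\mathbf M\varphi\rangle}{|\Lambda'|}.
$$
Since $z_1>z_2>z_3$, Lemma 8 gives $\langle f_2,\sigma\rangle^2/n\to d\langle\xi,\varphi\rangle^2/|\Lambda'|$. Dividing proves the claim. ∎

**Lemma 13.** *If $b>t^2$, then at $z=\theta$ we have $d\langle\xi,\varphi\rangle^2/\langle\varphi,\mathbf M\varphi\rangle\ge\kappa(\theta^2)/2$.*

*Proof.* The ratio is homogeneous, so we may replace $\varphi$ by $\varphi_0$. Put $\Gamma=\mathbb E[S_o/(\theta\tau+S_o)]$. Selecting one child of the root gives
$$
d\langle\xi,\varphi_0\rangle=\mathbb E[S_oG_{oo}]=\Gamma .
$$
Selecting two children and using (5) gives
$$
d\langle\varphi_0,\mathbf M\varphi_0\rangle=\mathbb E\sum_{c\ne c'}y_cy_{c'}\,G_{oo}^2\Big(1+\sum_{c''\ne c,c'}\delta_{c''}\Big).
$$
The factor after $y_cy_{c'}$ is the sum of $G_{ou}^2$ over all $u$ outside the subtrees of $c$ and $c'$. By mass transport, the expectation equals
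$$
\mathbb E\sum_vG_{ov}^2B_v,\qquad B_v=S_v^2-\sum_{c\text{ child of }v}y_c^2 .
$$

The sums $\mathcal E_v=\sum_u(G^v_{vu})^2B_u$ form the least nonnegative solution of $\mathcal E_v=x_v^2(B_v+\sum_c\mathcal E_c)$. Another solution is $y_v^2+\theta\tau y_v$, because (4) gives
$$
x^2(S^2+\theta\tau S)=t^2y^2+\tau xy=y^2+\theta\tau y .
$$
Hence $d\langle\varphi_0,\mathbf M\varphi_0\rangle\le\mathbb E[G_{oo}^2(S_o^2+\theta\tau S_o)]=\Gamma$. The ratio is therefore at least $\Gamma$.

It remains to check Lyons' inequality $\kappa(\theta^2)\le2\Gamma$ [23]. Cut the tree at depth $\ell$ and start (4) there from $y=\theta$. Given the tree, let $\varrho_v$ be the probability that $v$ percolates to depth $\ell$ within its subtree. Then $1-\varrho_v=\prod_c(1-\theta^2\varrho_c)$. Define
$$
\Upsilon(\varrho)=\frac{\varrho}{2-\varrho}=\tanh\big(-\tfrac12\log(1-\varrho)\big).
$$
We claim that $\Upsilon(\theta^2\varrho_v)\le y_v/(\theta\tau)$. This holds at depth $\ell$. If it holds for the children of $v$, subadditivity of $\tanh$ gives $\Upsilon(\varrho_v)\le S_v/(\theta\tau)$. Equivalently,
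$$
\varrho_v\le\frac{2S_v}{\theta\tau+S_v}.
$$
Substituting yields $\Upsilon(\theta^2\varrho_v)\le S_v/(\tau(t+S_v))=y_v/(\theta\tau)$, which proves the claim. Apply the last display at the root and let $\ell\to\infty$. ∎

*Proof of Theorem 4(2).* By Lemma 12, it remains to take the limit $\tau\downarrow\tau^\star$, in which $t\downarrow1/\lambda$ and eventually $b>t^2$. Write $\varphi=\varphi(z_2)$ and $\bar\varphi=\varphi(\theta)=\varphi_0/\|\varphi_0\|$. Lemma 2 gives
$$
1/\lambda=\langle\varphi,\mathbf T(z_2)\varphi\rangle\le\langle\varphi,\mathbf T(\theta)\varphi\rangle\le\theta+(t-\theta)\langle\varphi,\bar\varphi\rangle^2\le t .
$$
Thus $\|\varphi-\bar\varphi\|\to0$ and $\langle\varphi,(\mathbf T(\theta)-\mathbf T(z_2))\varphi\rangle\to0$.

The zeroth coordinate of $\bar\varphi$ is at least $\sqrt{1-\theta^2}$, and $\mathbf T(\theta)-\mathbf T(z_2)$ has nonnegative entries. Its $(0,0)$ entry therefore tends to zero. On the event $N=2$, the number $a_N$ is bounded, and $a_N(z_2)-a_N(\theta)\ge x_1(\theta)-x_1(z_2)$. Hence $\mathbb E[x(\theta)-x(z_2)]\to0$, and so $\|\xi(z_2)-\xi(\theta)\|\to0$. Also
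$$
\langle\xi(\theta),\bar\varphi\rangle\ge\theta\,\mathbb P(N=0)\sqrt{1-\theta^2}.
$$
The numerator of $R_\tau$ is thus $1+o(1)$ times its value at $z=\theta$.

For the denominator, the entries of $-\partial_aT_a$ sum to $(a-2)^{-2}\le Ca^{-2}$. Hence
$$
\|\mathbf M(\theta)\|\le C\,\mathbf M(\theta)_{00}\le C'\langle\bar\varphi,\mathbf M(\theta)\bar\varphi\rangle,
$$
with constants uniform near $\tau^\star$. It follows that
$$
\langle\varphi,\mathbf M(z_2)\varphi\rangle\le\langle\varphi,\mathbf M(\theta)\varphi\rangle\le(1+o(1))\langle\bar\varphi,\mathbf M(\theta)\bar\varphi\rangle .
$$
Lemma 13 now gives $R_\tau\ge(1-o(1))\kappa(\theta^2)/2$. Finally, $\kappa(\theta^2)\to\kappa(\lambda^2)$. ∎

*Proof of Theorem 4(1).* Let $C_{ij}=\mathbb E[\sigma_i\sigma_j\mid\mathcal G]$. Then
$$
\mathbb ER(g)\le\mathbb E\|C\|_F/n\le(\mathbb EC_{12}^2+1/n)^{1/2}.
$$
Extra information can only increase $\mathbb EC_{12}^2$. Reveal the weights, the underlying multigraph with $\mathrm{Poi}(p_{ij})$ edges, and all labels at distance at least $\ell$ from $\{1,2\}$. The posterior of the other labels is proportional to
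$$
\prod_{\text{edges }ij}(1+\lambda\sigma_i\sigma_j)\,\exp\Big(-\frac{\lambda}{2dn}\Big(\sum_iw_i\sigma_i\Big)^2\Big).
$$
The unrevealed vertices have total weight $O_{\mathbb P}(1)$, and $\sum_iw_i\sigma_i=o_{\mathbb P}(n)$. The exponential is therefore constant in their labels, up to a factor $1+o_{\mathbb P}(1)$. The two balls converge to independent copies of $\mathcal T$, cut at depth $\ell$. Let $m_v$ be the posterior mean of $\sigma_v$ given the depth-$\ell$ labels of its subtree. We conclude that $\limsup_n\mathbb ER(g)\le\mathbb Em_o^2$.

Now fix the tree. Passing up one edge multiplies a posterior mean by $\lambda$. Suppose that two groups of branches give posterior means $m$ and $m'$. Their laws are symmetric, and their joint law has density $1+mm'$ with respect to the product law $\mathbb E_0$. The combined mean is $m''=(m+m')/(1+mm')$, so
$$
\mathbb E(1-m''^2)=\mathbb E_0\frac{(1-m^2)(1-m'^2)}{1-m^2m'^2}\ge\mathbb E(1-m^2)\,\mathbb E(1-m'^2).
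$$
Hence $1-\mathbb Em_v^2\ge\prod_c(1-\lambda^2\mathbb Em_c^2)$. By induction, $\mathbb Em_o^2$ is at most the probability that percolation with parameter $\lambda^2$ reaches depth $\ell$. Average over the tree and let $\ell\to\infty$. ∎

*Proof of Corollary 5.* Here $b=\infty$ and $\mathbb P(w^*>u)\asymp u^{2-\gamma}$. Hence $\mathbb E[1-e^{-\varepsilon w^*}]\asymp\varepsilon^{\gamma-2}$ for $\varepsilon\le1$. Equation (7) gives $\varrho\asymp(p\varrho)^{\gamma-2}$ with $\varrho>0$, and therefore $\kappa(p)\asymp p\varrho\asymp p^{1/(3-\gamma)}$. Apply Theorem 4 with $p=\lambda^2$. ∎

## Appendix D: Proof of Theorem 6

The average degree is bounded in probability, and the limiting degree has infinite second moment. Hence $\hat b\to\infty$ in probability. Each vector in the theorem solves $Ag=(\beta_0I+\beta_1D)g$, with $|\beta_1|\le1$ and $|\beta_0|\ge\sqrt{\hat b}-1$.

Fix $M$. Let $U$ be the set of vertices that, together with all their neighbours, have degree at most $M$. The rows of $A$ indexed by $U$ form a matrix of norm at most $M$. For a unit vector $g$, this gives $\|g\mathbf 1_U\|\le M/(|\beta_0|-M)$. Consequently,
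$$
\frac{\|g\|_1}{\sqrt n}\le\frac{M}{\sqrt{\hat b}-1-M}+\sqrt{\frac{n-|U|}n}.
$$
Let $n\to\infty$ and then $M\to\infty$. The second term vanishes by local convergence. Finally, $R(g)\le\|g\|_1^2/n$. ∎
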